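# Learning Rate and the Spillover of Aberrant Responses in Generalized Bayesian Diagnostic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This study examines how much aberrant response records can change the diagnoses of other individuals under the generalized Bayesian method of Yamaguchi, Liu, and Xu (2024, Psychometrika). In that method, a learning rate $\omega$ multiplies both the loss and the penalty for the mixing parameters. We assume fixed centroids, as in the Hamming loss. If $\omega<1/2$ and the Dirichlet parameters are at least one, an added record changes the posteriors of all other individuals by at most $\omega/(1-2\omega)$ in summed total variation, for every test, sample size, and dataset. This constant is optimal, and no finite constant exists for $\omega\ge1/2$. We also determine, in the large-sample limit, the worst mean change over all tests and response distributions when $\epsilon$ records are added per individual. Its order is $\epsilon$ for $\omega<1/2$, $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$ for $\omega=1/2$, and $\epsilon^{1/p}$ for $1/2<\omega<1$, where $p\in(1,2)$ solves an explicit equation. For $\omega\ge1$, every diagnosis can be reversed. Finally, we show that no learning rate gives a uniform guarantee if the weights of the generalized nonparametric loss are estimated from the same sample.

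Keywords: diagnostic classification models, generalized Bayesian method, learning rate, aberrant responses, Augustin mean

## 1. Introduction

Diagnostic tests tell learners which skills they have mastered, and diagnostic classification models (DCMs) provide the statistical basis for this feedback. In the nonparametric classification method (NPC; Chiu & Douglas, 2013), the diagnosis of an individual depends only on that individual's responses. The generalized NPC (GNPC; Chiu et al., 2018) and the loss function-based framework of Ma et al. (2023) also use the rest of the sample.

Yamaguchi et al. (2024) combined the loss function-based framework with the generalized Bayesian (GB) update of Bissiri et al. (2016). Their method supplies mastery probabilities without a likelihood. It also links all individuals through the mixing parameters, even when the NPC loss is used. A student who copies or answers carelessly can therefore change the feedback given to classmates. We call this effect *spillover*. Yamaguchi et al. suggested lowering the learning rate when data quality is in doubt. This raises a question: which learning rates protect the other individuals, and by how much?

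Previous studies address related problems. Person-fit methods detect aberrant records (Liu et al., 2009), and contamination models describe their effect on structural parameters (Huber, 1964; Kim, 2026). The consistency theory of Yamaguchi et al. (2024) concerns increasingly long tests and data generated by a DCM. To our knowledge, the total effect of arbitrary records on the remaining diagnoses has not been studied.

The closest mathematical results come from information theory. For $\omega<1$, the limit of the mixing parameters turns out to be an Augustin mean of order $1-\omega$. Nakiboğlu (2019) gives its existence, uniqueness, and fixed-point equation. A Pinsker-type inequality in that work leads to a bound of order $\sqrt\epsilon$ on its change under $\epsilon$-contamination. Tsai et al. (2024) showed that the fixed-point map is $2\omega$-Lipschitz in Hilbert's projective metric. The same factor $2\omega$ appears in our bounds for $\omega<1/2$. However, these results do not determine the order of the spillover, and they do not concern the finite-sample posterior.

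For fixed centroids, this study obtains the optimal finite-sample constant and the exact worst-case large-sample order at every learning rate. The second section introduces the GB method, and the third defines spillover. The fourth section states the results, and the fifth illustrates them. The sixth section discusses limitations. All proofs are in the Appendix.

## 2. Model Setup and the Generalized Bayesian Method

### 2.1. *Model Setup*

Consider $I$ individuals, $J$ binary items, and $K$ attributes. The $L=2^K$ attribute mastery patterns are indexed by $l$. Individual $i$ has response vector $x_i\in\{0,1\}^J$ and pattern $z_i$, and $X=(x_1,\dots,x_I)$. Each pattern has a centroid $\mu_l$, and $\ell(x,\mu_l)$ is the loss of assigning $x$ to pattern $l$.

Following Yamaguchi et al. (2024), GBNPC denotes the GB method with the Hamming distance to the conjunctive ideal response. This ideal response is one exactly when all attributes required by the Q-matrix are mastered. GBGNPC uses the squared Euclidean distance. Its centroid for item $j$ is one if all required attributes are mastered, zero if none are, and $1-w_{jl}$ otherwise. The weights $w_{jl}\in[0,1]$ have Beta priors.

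### 2.2. *The Generalized Posterior*

The mixing parameter $\pi$ has a Dirichlet$(\delta_1,\dots,\delta_L)$ prior. The learning rate $\omega>0$ multiplies the sum of the loss and the penalty $-\log\pi_{z_i}$ (Yamaguchi et al., 2024, Equation 25). For fixed centroids, put $k_{xl}=\exp\{-\omega\ell(x,\mu_l)\}$. The generalized posterior is

$$\Pi(z,\pi\mid X)\propto\prod_{i=1}^I k_{x_iz_i}\pi_{z_i}^{\omega}\prod_{l=1}^L\pi_l^{\delta_l-1}.\tag{1}$$

Given $\pi$, an individual with responses $x$ has pattern distribution $r_x(\pi)$, where

$$r_{xl}(\pi)=\frac{k_{xl}\pi_l^\omega}{\sum_{l'}k_{xl'}\pi_{l'}^\omega}.\tag{2}$$

This expression is unchanged when $\pi$ is rescaled, so we also apply it to unnormalized vectors.

## 3. Spillover of Aberrant Responses

### 3.1. *Finite Samples*

Suppose that arbitrary records $X'$ are added to $X$. The total spillover is

$$S(X,X')=\sum_{i=1}^I\big\|\Pi(z_i\in\cdot\mid X,X')-\Pi(z_i\in\cdot\mid X)\big\|_{TV},\tag{3}$$

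where the total variation distance is half the $\ell^1$ distance. The $i$-th term bounds the change in every attribute mastery probability of individual $i$. A complete reversal of one diagnosis contributes one unit.

### 3.2. *Large Samples*

For a nonzero finite measure $P$ on response vectors, define

$$\Phi_P(\pi)=\sum_xP(x)\log\sum_lk_{xl}\pi_l^\omega .\tag{4}$$

We write $\pi(P)$ for its maximizer on the simplex when the maximizer is unique. Uniqueness always holds for $\omega<1$. In that case, $\pi(P)$ minimizes the $P$-average Rényi divergence of order $1-\omega$ from the distributions proportional to $k_{x\cdot}^{1/(1-\omega)}$, which is the definition of the Augustin mean.

**Proposition 1.** *Fix the test, a finite loss with fixed centroids, and the prior. Suppose that the empirical distribution of $X$ converges to $P$ and that $\pi(P)$ is unique. Then $\max_i\|\Pi(z_i\in\cdot\mid X)-r_{x_i}(\pi(P))\|_{TV}\to0$.*

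Now let $X'$ contain $\lfloor\epsilon I\rfloor$ records whose empirical distribution converges to $C$, where $0<\epsilon\le1$. If both maximizers below are unique, Proposition 1 shows that $S(X,X')/I$ converges to

$$\Delta=\sum_xP(x)\,\big\|r_x(\pi(P+\epsilon C))-r_x(\pi(P))\big\|_{TV}.\tag{5}$$

Let $B_\omega(\epsilon)$ be the supremum of $\Delta$ over all tests, all finite losses with fixed centroids, and all distributions $P$ and $C$ for which both maximizers are unique. No data-generating model is imposed on $P$ or $C$.

## 4. Mathematical Properties of the Spillover: Thresholds for the Learning Rate

We use two assumptions.

**Assumption 1.** *The loss is finite, and the centroids are fixed.*

Assumption 1 covers GBNPC. It also covers GBGNPC with preassigned weights and the cross-entropy loss with previously calibrated item parameters in $(0,1)$.

**Assumption 2.** *The Dirichlet parameters satisfy $\delta_l\ge1$ for all $l$.*

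Assumption 2 includes the uniform prior used by Yamaguchi et al. (2024). It is needed only in finite samples.

**Theorem 1 (Finite-Sample Spillover).** *Let $0<\omega<1/2$. Under Assumptions 1 and 2, for every test, every dataset $X$, and every collection $X'$ of $m$ records,*

$$S(X,X')\le\frac{\omega}{1-2\omega}\,m .\tag{6}$$

The bound does not involve $I$, $J$, $K$, or the Q-matrix. It applies to the exact posterior in a single classroom.

To describe larger learning rates, define

$$M_p=\max_{0\le\kappa\le1}\frac{\kappa^{p-1}-\kappa}{1+\kappa^p},\qquad1<p\le2 .\tag{7}$$

This constant is known from the study of the numerical index of $L^p$ spaces (Martín & Merí, 2009). For each $\kappa\in(0,1)$, the ratio in (7) is strictly decreasing in $p$, and $M_p$ decreases continuously from one to zero. Hence, for $1/2<\omega<1$, a unique $p=p(\omega)\in(1,2)$ satisfies

$$M_p=\sqrt{(1-\omega)/\omega}.\tag{8}$$

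Below, $\asymp$ means equality up to positive factors that depend only on $\omega$.

**Theorem 2 (Large-Sample Spillover).** *Under Assumption 1, the following statements hold.*

*(a) If $0<\omega<1/2$, then $B_\omega(\epsilon)/\epsilon\le\omega/(1-2\omega)$, and the ratio converges to this bound as $\epsilon\to0$.*

*(b) If $\omega=1/2$, then $B_\omega(\epsilon)\asymp\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.*

*(c) If $1/2<\omega<1$, then $B_\omega(\epsilon)\asymp\epsilon^{1/p(\omega)}$ as $\epsilon\to0$.*

*(d) If $\omega\ge1$, then $B_\omega(\epsilon)=1$ for every $\epsilon\in(0,1]$.*

*All four statements remain true if the supremum is restricted to GBNPC with Q-matrices that contain an identity submatrix.*

Theorem 2 identifies two thresholds. The worst-case spillover is proportional to the contamination exactly when $\omega<1/2$. It vanishes with the contamination exactly when $\omega<1$. The theorem also shows that Theorem 1 cannot be improved.

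**Corollary 1 (Optimality).** *Consider GBNPC with the uniform Dirichlet prior. The supremum of $S(X,X')$ over all tests, datasets, and single added records equals $\omega/(1-2\omega)$ if $\omega<1/2$. It is infinite if $\omega\ge1/2$.*

**Corollary 2 (Mixing Parameters).** *Let $0<\omega<1$. Under Assumption 1, the supremum of $\|\pi(P+\epsilon C)-\pi(P)\|_{TV}$ over tests, losses, $P$, and $C$ has the same order as $B_\omega(\epsilon)$ as $\epsilon\to0$.*

Corollary 2 gives the exact worst-case order for the Augustin mean under contamination. It is smaller than $\sqrt\epsilon$ at every Rényi order in $(0,1)$.

Finally, the assumption of fixed centroids cannot be removed.

**Proposition 2 (Estimated Weights).** *Consider GBGNPC with weights estimated from the sample. For every $\omega>0$, $\epsilon\in(0,1]$, and $\xi>0$, there are a two-attribute test and distributions $P$ and $C$ such that $\liminf S(X,X')/I\ge1-\xi$ in the limit of Section 3.2.*

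## 5. Numerical Illustration

Table 1 evaluates (6) and (8). At $\omega=1/3$, an aberrant record changes all other diagnoses together by at most one unit. The exponent $3/4$ at $\omega=8/9$ is exact because $M_{4/3}=1/\sqrt8$.

Table 1. *Worst-case spillover with fixed centroids*

| $\omega$ | Total spillover per added record | $\omega$ | Exponent $1/p(\omega)$ |
|---|---|---|---|
| 1/4 | 0.5 | ≈ .71 | 9/10 |
| 1/3 | 1 | ≈ .84 | 4/5 |
| .40 | 2 | 8/9 | 3/4 |
| .45 | 4.5 | ≈ .95 | 2/3 |

The extremal examples are chain reactions. Suppose that each group of individuals is undecided between two neighboring patterns in a sequence. Records added to the first pattern attract individuals from the second. The second pattern becomes less common, so its other undecided members move toward the third, and so on. If each group is much larger than the preceding group, the displaced mass is multiplied by about $\omega/(1-\omega)$ at each link. For $\omega<1/2$, the geometric series sums to $\omega/(1-2\omega)$. For $\omega>1/2$, the displacement grows, and (8) expresses the best balance between its growth and that of the group sizes.

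## 6. Discussion and Future Directions

This study quantified the protection that a small learning rate gives to individuals who are diagnosed together with aberrant respondents. Because the loss is arbitrary, the thresholds concern only the exponent of $\pi$ in (1). An analyst can use $\omega=1/3$ with the loss $3\ell$. This keeps the full weight of each individual's own responses and gives $S\le m$ under Assumptions 1 and 2. The cost is that less information is borrowed from the population.

The results have several limitations. They concern stability rather than accuracy, and a probability close to a cutoff can cross it after a small change. They are also worst-case results. The extremal examples contain many undecided individuals and, for $\omega<1$, many attributes. For a fixed test and fixed $P$ and $C$, the spillover is $O(\epsilon)$ whenever $\omega<1$. Its size in operational tests requires empirical study.

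Two theoretical problems remain open. One is the finite-sample growth in $I$ of the worst spillover from one record when $1/2\le\omega<1$. The other is to find conditions on the response distribution that restore a guarantee for GBGNPC with estimated weights.

## References

Bissiri, P. G., Holmes, C. C., & Walker, S. G. (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society Series B, 78*, 1103–1130.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis, 22*, 366–389.

Chen, X., & Zhang, X. (2023). A near-linear time sampler for the Ising model with external field. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Chiu, C.-Y., & Douglas, J. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification, 30*, 225–250.

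Chiu, C.-Y., Sun, Y., & Bian, Y. (2018). Cognitive diagnosis for small educational programs: The general nonparametric classification method. *Psychometrika, 83*, 355–375.

Haase, M. (2015). *Form inequalities for symmetric contraction semigroups*. arXiv:1503.02895.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics, 35*, 73–101.

Kim, J. (2026). *An exact marginal likelihood for inference under careless responding*. arXiv:2605.26723.

Liu, Y., Douglas, J. A., & Henson, R. A. (2009). Testing person fit in cognitive diagnosis. *Applied Psychological Measurement, 33*, 579–598.

Ma, C., de la Torre, J., & Xu, G. (2023). Bridging parametric and nonparametric methods in cognitive diagnosis. *Psychometrika, 88*, 51–75.

Martín, M., & Merí, J. (2009). A note on the numerical index of the $L_p$ space of dimension two. *Linear and Multilinear Algebra, 57*, 201–204.

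Nakiboğlu, B. (2019). The Augustin capacity and center. *Problems of Information Transmission, 55*, 299–342.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

Tsai, C.-E., Wang, G.-R., Cheng, H.-C., & Li, Y.-H. (2024). *Linear convergence in Hilbert's projective metric for computing Augustin information and a Rényi information measure*. arXiv:2409.02640.

Yamaguchi, K., Liu, Y., & Xu, G. (2024). Generalized Bayesian method for diagnostic classification models. *Psychometrika*. https://doi.org/10.1017/psy.2024.20

## Appendix: Proofs

### Preparation for the Proofs

We use two published results. First, a marginal of a log-concave function is log-concave (Prékopa, 1973). Second, let $e^{-\Psi}$ be a probability density on an open interval with $\Psi''>0$. Then every bounded $C^1$ function $N$ satisfies $\operatorname{Var}(N)\le\mathbb E[N'^2/\Psi'']$ (Brascamp & Lieb, 1976, Theorem 4.1; the interval version follows by approximation).

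For $\omega<1$, write $\beta=\sqrt{(1-\omega)/\omega}$. The next lemma records standard facts about the Augustin mean (see Nakiboğlu, 2019). It allows zero entries in $k$, which we need for the lower bounds.

**Lemma 1.** *Let $\omega<1$. Let $k\ge0$ have a nonzero row for each $x$ in the support of $P$, and call $l$ active if $k_{xl}>0$ for some such $x$. Then $\pi(P)$ is unique and is positive exactly on the active patterns. Up to the factor $\sum_xP(x)$, it is the only vector with this support that solves*

$$y_l=\sum_xP(x)\,r_{xl}(y)\quad\text{for all }l.\tag{A.1}$$

*Moreover, $\pi(P)$ and $r_x(\pi(P))$, for $x$ in the support of $P$, are continuous in $k$.*

*Proof.* Where it is finite, $\Phi_P$ is strictly increasing and strictly concave in the active coordinates, and it does not depend on the others. Its derivative in an active coordinate is infinite at zero. This gives uniqueness and the support. Equation (A.1) is the Lagrange condition, which is sufficient by concavity. Continuity follows from uniqueness because $\exp\Phi_P$ is jointly continuous in $(k,\pi)$. ■

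*Proof of Proposition 1.* Let $P_I$ be the empirical distribution. The posterior density of $\pi$ relative to the prior is proportional to $\exp\{I\Phi_{P_I}(\pi)\}$. The continuous functions $\Phi_{P_I}$ converge uniformly to $\Phi_P$ on the simplex, and the prior charges every open set. Hence every neighborhood of the set of maximizers has posterior probability tending to one. Finally, $\Pi(z_i\in\cdot\mid X)$ is the posterior mean of $r_{x_i}(\pi)$, which is one of finitely many continuous functions. ■

### Proof of Theorem 1

The proof is an induction on the sample size. It establishes a bound of the type called coupling independence (Chen & Zhang, 2023).

Fix $L$ and $\delta$, and let $n_l$ count the individuals in pattern $l$. For any positive $I\times L$ array $k$, define

$$\nu_k(z)\propto\prod_ik_{iz_i}\prod_l\Gamma(\omega n_l+\delta_l),\qquad G_a(z)=\frac{\Gamma(\omega n_a+\delta_a+\omega)}{\Gamma(\omega n_a+\delta_a)},$$

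and let $\nu_k^a\propto G_a\nu_k$. Integrating out $\pi$ in (1) gives $\nu_k$. If one individual is added and conditioned to have pattern $a$, the original individuals have law $\nu_k^a$.

**Step 1.** We bound the variance of a pattern count.

**Lemma 2.** *If $\omega<1$ and Assumption 2 holds, then $\operatorname{Var}(n_a)\le\mathbb E[n_a]/(1-\omega)$ under every $\nu_k$.*

*Proof.* Assume $I\ge1$. Given $z$, draw independent $g_l\sim\text{Gamma}(\omega n_l+\delta_l,1)$, and put $y_l=g_l^\omega$. The joint density of $(z,y)$ is proportional to $\prod_ik_{iz_i}y_{z_i}\prod_ly_l^{\delta_l/\omega-1}\exp(-y_l^{1/\omega})$. Define the polynomial

$$R(y_a)=\int\prod_i\Big(\sum_lk_{il}y_l\Big)\prod_{l\ne a}y_l^{\delta_l/\omega-1}e^{-y_l^{1/\omega}}\,dy_l=\sum_nc_ny_a^n .$$

The integrand is log-concave on the positive orthant, so $R$ is log-concave on $(0,\infty)$.

Write $g=g_a$ and $y=g^\omega$. Given $g$, the count $n_a$ equals $n$ with probability $c_ny^n/R(y)$. Its conditional mean is $N(g)=yR'(y)/R(y)>0$, and

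$$\operatorname{Var}(n_a\mid g)=N+y^2(\log R)''(y)\le N,\qquad gN'(g)=\omega\operatorname{Var}(n_a\mid g)\in[0,\omega N].$$

The density of $g$ is proportional to $e^{-\Psi}$, where $\Psi=g-(\delta_a-1)\log g-\log R(g^\omega)$. Thus

$$\Psi''=\frac{\delta_a-1+\omega(N-gN')}{g^2}\ge\frac{\omega(1-\omega)N}{g^2}.$$

The Brascamp–Lieb inequality gives $\operatorname{Var}(N)\le\omega\mathbb E[N]/(1-\omega)$. Adding $\mathbb E[\operatorname{Var}(n_a\mid g)]\le\mathbb E[N]$ proves the lemma. ■

**Step 2.** Call $f(z)$ Lipschitz if changing one coordinate changes $f$ by at most one. Let $D_I$ be the supremum of $|\mathbb E_{\nu_k^a}f-\mathbb E_{\nu_k}f|$ over positive $I\times L$ arrays $k$, patterns $a$, and Lipschitz $f$. Then $D_0=0$. Put $A=1+2D_{I-1}$.

Let $k'$ be $k$ with row $i$ removed. Given $z_i=a$, the other individuals have law $\nu_{k'}^a$. Comparing $\nu_{k'}^a$ and $\nu_{k'}^{a'}$ with $\nu_{k'}$ gives $|\mathbb E[f\mid z_i=a]-\mathbb E[f\mid z_i=a']|\le A$. Therefore, under every $\nu_k$,

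$$|\operatorname{Cov}(f,n_a)|\le\sum_i\Pr(z_i=a)\,\big|\mathbb E[f\mid z_i=a]-\mathbb Ef\big|\le A\,\mathbb E[n_a].\tag{A.2}$$

**Step 3.** We prove $D_I\le\omega A$. Fix $k$, $a$, and a Lipschitz $f$ with $\mathbb Ef=0$ under $\nu_k$, and write $n=n_a$. For $s\ge0$, let $\mathbb E_s$ refer to the law proportional to $(1+s)^{-\omega n}\nu_k$. This law is obtained by rescaling column $a$ of $k$, so Lemma 2 and (A.2) apply to it.

We have $\frac{d}{ds}\mathbb E_sf=-\omega\operatorname{Cov}_s(f,n)/(1+s)$, and the same formula holds with $n$ in place of $f$. Because $\omega/(1-\omega)\le1$, Lemma 2 shows that $(1+s)\mathbb E_sn$ is nondecreasing. Hence

$$|\mathbb E_sf|\le\omega A\int_0^s\frac{\mathbb E_un}{1+u}\,du\le\omega A(1+s)\mathbb E_sn\int_0^s\frac{du}{(1+u)^2}=\omega As\,\mathbb E_sn .$$

With $b=\omega n+\delta_a$, this becomes

$$\big|\mathbb E[f(1+s)^{-b}]\big|\le As\,\mathbb E[\omega n(1+s)^{-b}].\tag{A.3}$$

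The beta integral and integration by parts give

$$\int_0^\infty\frac{s^{-\omega}\,ds}{(1+s)^{b}}=\frac{\Gamma(1-\omega)\,G_a}{b+\omega-1},\qquad G_a=\frac{\omega}{\Gamma(1-\omega)}\int_0^\infty\frac{1-(1+s)^{-b}}{s^{1+\omega}}\,ds .$$

Multiply the second identity by $f$ and take expectations. Using $\mathbb Ef=0$, (A.3), and the first identity, we obtain

$$|\mathbb E[fG_a]|\le\omega A\,\mathbb E\Big[\frac{\omega n}{b+\omega-1}G_a\Big]\le\omega A\,\mathbb E[G_a].$$

Thus $D_I\le\omega(1+2D_{I-1})$, and induction gives $D_I\le\omega/(1-2\omega)$.

After one record is added, the law of the original individuals is a mixture of the $\nu_k^a$. Take $f=\sum_i\mathbf 1\{z_i\in\mathcal Z_i\}$, where $\mathcal Z_i$ is the set of patterns whose probability increases for individual $i$. This gives $S\le D_I$. Adding the $m$ records one at a time proves (6). ■

### First Half of the Proof of Theorem 2: Upper Bounds

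We differentiate (A.1) with respect to the amount of contamination and bound the derivative through an inequality in two real variables. Such two-point reductions are standard for symmetric Markov operators (see Haase, 2015).

**Step 1.** Let $\omega<1$, $0\le t\le1$, and $P_t=P+tC$. Let $y(t)$ be the positive solution of (A.1) for $P_t$, and write $r_x=r_x(y(t))$. In the coordinates $\log y$, the Jacobian of the difference between the two sides of (A.1) is

$$(1-\omega)\operatorname{diag}(y)+\omega\sum_xP_t(x)r_xr_x^\top .$$

It is positive definite, so $y(t)$ is smooth on $[0,1]$. Define

$$U_l=t\,y_l'/y_l,\qquad\bar U_x=\sum_lr_{xl}U_l,\qquad\rho(x,l)=P_t(x)r_{xl}.$$

The measure $\rho$ has mass at most two and pattern marginal $y$. Norms below refer to $\rho$. Since $\bar U$ is the conditional mean of $U$ given $x$, we have $\|\bar U\|_1\le\|U\|_1$.

From (2), $t\,dr_{xl}/dt=\omega r_{xl}(U_l-\bar U_x)$. Consequently,

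$$\Delta\le\frac\omega2\int_0^\epsilon\|U-\bar U\|_1\frac{dt}t\le\omega\int_0^\epsilon\|U\|_1\frac{dt}{t}.\tag{A.4}$$

Differentiating (A.1) gives

$$\sum_x\rho(x,l)\{(1-\omega)U_l+\omega\bar U_x\}=s_l,\qquad s_l:=t\sum_xC(x)r_{xl},\tag{A.5}$$

where $0\le s_l\le y_l$ and $\sum_ls_l=t$. Multiplying by $\operatorname{sign}(U_l)$ and summing yields $(1-2\omega)\|U\|_1\le t$. With (A.4), this proves the upper bound in (a).

**Step 2.** Let $1/2\le\omega<1$ and $1<p<2$. Multiplying (A.5) by $U_l$ and summing gives

$$(1-\omega)\|U\|_2^2\le\sum_ls_l|U_l|\le\sqrt t\,\|U\|_2 .$$

Hence $\sum_ls_l|U_l|\le t/(1-\omega)$. Since $|u|^{p-1}\le1+|u|$, it follows that $\sum_ls_l|U_l|^{p-1}\le2t/(1-\omega)$.

Let $\varphi$ be an odd function with $0<\varphi(u)\le u^{p-1}$ for $u>0$. Put $V=\bar U/\beta$ and

$$H(u,v)=\beta\{u\varphi(u)+v\varphi(v)\}+v\varphi(u)-u\varphi(v).$$

The expression in braces in (A.5) equals $\omega\beta(\beta U+V)$. Also, $\int(\beta V-U)\varphi(V)\,d\rho=0$ by the definition of $\bar U$. Therefore

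$$\int H(U,V)\,d\rho=\frac1{\omega\beta}\sum_ls_l\varphi(U_l)\le c_1t,\qquad c_1=\frac{2}{\omega\beta(1-\omega)}.\tag{A.6}$$

For $uv\ne0$, let $a\le b$ be the numbers $|u|$ and $|v|$ in increasing order. Put $\kappa=a/b$ and $\lambda=\varphi(a)/\varphi(b)$. Then $u\varphi(u)+v\varphi(v)=b\varphi(b)(1+\kappa\lambda)$ and $|v\varphi(u)-u\varphi(v)|=b\varphi(b)|\lambda-\kappa|$. Thus

$$H(u,v)\ge\Big(\beta-\frac{|\lambda-\kappa|}{1+\kappa\lambda}\Big)\{u\varphi(u)+v\varphi(v)\}.\tag{A.7}$$

If $uv=0$, then (A.7) holds with the fraction replaced by zero.

**Step 3.** Let $\omega=1/2$, so that $\beta=1$. Take $\varphi(u)=\operatorname{sign}(u)|u|^{p-1}$. Then $\lambda=\kappa^{p-1}$, and (A.6) and (A.7) give $(1-M_p)\|U\|_p^p\le c_1t$. Hölder's inequality and (A.4) yield

$$\Delta\le2c_1\epsilon^{1/p}/(1-M_p).$$

Choose $p=1+\zeta$ with $\zeta=1/\log(1/\epsilon)$, so that $\epsilon^{1/p}\le e\epsilon$. Splitting the maximum in (7) at $\kappa=\sqrt\zeta$ gives $M_p\le\max\{\zeta^{\zeta/2},1-\sqrt\zeta\}$. Hence $1-M_p\ge\frac14\zeta\log(1/\zeta)$ for small $\zeta$. This proves the upper bound in (b).

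**Step 4.** Let $1/2<\omega<1$ and $p=p(\omega)$, so that $M_p=\beta$. For $h>0$, take

$$\varphi(u)=u\max(|u|,h)^{p-2}.$$

Then $\lambda=\kappa\{\max(b,h)/\max(a,h)\}^{2-p}$ lies in $[\kappa,\kappa^{p-1}]$. The ratio $(\lambda-\kappa)/(1+\kappa\lambda)$ is strictly increasing in $\lambda$. Therefore (A.7) gives $H\ge0$ everywhere.

Suppose that $h/4\le|u|\le h/2$. If $v=0$ or $|v|=|u|$, the fraction in (A.7) is zero. Otherwise $a<\min(b,h)$, so $\lambda<\kappa^{p-1}$. In each case $H(u,v)>0$. Moreover, $H$ is continuous, and it tends to infinity as $|v|\to\infty$ uniformly over these $u$ because $p>1$. Compactness at $h=1$ and scaling give $H\ge c_2h^p$ on this strip, where $c_2>0$ depends only on $\omega$. By (A.6),

$$\rho\{h/4\le|U|\le h/2\}\le(c_1/c_2)\,t\,h^{-p}\quad\text{for all }h>0 .$$

Taking $h=2^{j+2}t^{1/p}$ for $j=0,1,\dots$ gives

$$\|U\|_1\le2t^{1/p}+\frac{c_1}{c_2}t^{1/p}\sum_{j\ge0}2^{j+1-(j+2)p}.$$

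The series converges, and (A.4) proves the upper bound in (c).

### Second Half of the Proof of Theorem 2: Lower Bounds

**Step 5.** Let $\omega<1$. A *chain design* has classes $0,\dots,T$, with $T\ge1$, and the following response types.

- For $0\le j<T$, type $j$ has $k_{jj}=1$ and $k_{j,j+1}=b_j>0$.
- Type $T$ has $k_{TT}=1$.
- Type $*$ has $k_{*0}=1$.

All other entries of $k$ are zero. The distribution $P$ gives positive mass to types $0,\dots,T$, and $C$ is concentrated on type $*$. By Lemma 1, $\Delta$ is well defined.

**Lemma 3.** *For any chain design, the values of $\Delta$ and $\|\pi(P+\epsilon C)-\pi(P)\|_{TV}$ are limits of the corresponding values for GBNPC with Q-matrices that contain an identity submatrix.*

*Proof.* By continuity in $k$, we may assume that $b_j=(K_{j+1}/K_j)^{1-\omega}$ for positive integers $K_0,\dots,K_T$. Take disjoint attribute groups $\mathcal K_0,\dots,\mathcal K_T$ of these sizes. The test has $n$ items for each single attribute and $2n$ items for each pair of attributes.

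For a nonempty attribute set $\mathcal S$, consider the response vector that is correct exactly on the single-attribute items for $\mathcal S$. Its Hamming loss for the pattern that masters the set $\mathcal A$ is

$$n|\mathcal A\,\triangle\,\mathcal S|+n|\mathcal A|(|\mathcal A|-1).$$

This equals $n(|\mathcal S|-1)$ if $\mathcal A$ is a singleton in $\mathcal S$, and it is at least $n|\mathcal S|$ otherwise. Rescaling a row of $k$ changes neither (2) nor the maximizers. After rescaling, the row converges to the indicator of the singletons in $\mathcal S$ as $n\to\infty$.

Use $\mathcal S=\mathcal K_j\cup\mathcal K_{j+1}$ for type $j<T$, $\mathcal S=\mathcal K_T$ for type $T$, and $\mathcal S=\mathcal K_0$ for type $*$. In the limit, uniqueness forces each maximizer to be constant on the singletons of each group. A group with total mass $\pi_l$ then contributes $K_l^{1-\omega}\pi_l^\omega$ to the sums in (2) and (4). The objective agrees with that of the chain design up to a constant, and the total variation distances agree exactly. Lemma 1 completes the proof. ■

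**Step 6.** We construct chain designs in which both fixed points are explicit. Put $\lambda=\lambda(\kappa)=(\beta+\kappa)/(1-\beta\kappa)$. Then

$$\beta=\frac{\lambda-\kappa}{1+\kappa\lambda},\qquad\omega(1+\kappa^2)=\frac{(1+\kappa\lambda)^2}{1+\lambda^2},\tag{A.8}$$

where the second identity follows from $1/\omega=1+\beta^2$.

**Lemma 4.** *Fix $\omega\in(0,1)$ and $\kappa_0\in(0,1)$ with $\beta\kappa_0<1$ and $\kappa_0\lambda(\kappa_0)<1$. There is $c>0$ such that, for all $\kappa\in(0,\kappa_0]$, $T\ge1$, and $0<\epsilon\le c(\kappa\lambda)^{2T}$, some chain design satisfies*

$$\Delta=\frac\epsilon\beta\sum_{j=0}^{T-1}\lambda^{-2j-1}\cdot\exp\big\{O\big(\epsilon(\kappa\lambda)^{-2T}\big)\big\}.$$

*All constants, including those in the proof, depend only on $\omega$ and $\kappa_0$.*

*Proof.* Put $\theta=\kappa^2$ and $q=1/(1+\kappa\lambda)$. For small $h>0$, define $a_j,d_j>0$ by

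$$e^{(-\theta)^jh}=1+(-1)^ja_j,\qquad\operatorname{logit}\{q-(-1)^jd_j\}=\operatorname{logit}q-\omega(1+\theta)(-\theta)^jh .$$

Let $E_j=d_j-qa_{j+1}$ and $F_j=(1-q)a_j-d_j$. Write $\doteq$ for equality up to a factor $\exp\{O(h\theta^j)\}$.

A shift of size $u$ changes the derivative of the logistic function by a factor of at most $e^{|u|}$. Using (A.8), we obtain

$$a_j\doteq h\theta^j,\qquad d_j\doteq\frac{\kappa\lambda}{1+\lambda^2}h\theta^j,\qquad E_j\doteq\frac{\beta\kappa}{1+\lambda^2}h\theta^j,\qquad F_j\doteq\frac{\beta\kappa\lambda^2}{1+\lambda^2}h\theta^j .\tag{A.9}$$

The last two estimates are uniform in $\kappa$. Indeed, $\lambda\in[\beta,\lambda(\kappa_0)]$, so each term in $E_j$ and $F_j$ has error $O(\kappa h^2\theta^{2j})$, whereas the leading differences have order $\kappa h\theta^j$. In particular, $E_j$ and $F_j$ are positive when $h$ is at most some constant $h_0$.

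Define unnormalized type masses by

$$P_0=1,\qquad P_j=P_{j-1}E_{j-1}/F_j\quad(0<j<T),\qquad P_T=P_{T-1}E_{T-1}/a_T .$$

Put $y_0=1-q$, $y_l=qP_{l-1}+(1-q)P_l$ for $0<l<T$, and $y_T=qP_{T-1}+P_T$. Choose $b_j$ so that $b_j(y_{j+1}/y_j)^\omega=q/(1-q)$. Under $y$, type $j<T$ has probability $q$ of class $j+1$. Hence $y$ solves (A.1).

Now put $\tilde y_l=y_le^{(-\theta)^lh}$. Under $\tilde y$, that probability becomes $q-(-1)^jd_j$. Therefore $\tilde y$ solves (A.1), after mass $F_0$ of type $*$ is added, if and only if

$$a_0y_0=d_0+F_0,\qquad a_ly_l=P_{l-1}d_{l-1}+P_ld_l\quad(0<l<T),\qquad a_Ty_T=P_{T-1}d_{T-1}.\tag{A.10}$$

These equations are the definitions of $F_0$, $P_l$, and $P_T$.

Dividing all masses by $Z=\sum_jP_j$ gives a chain design with $\epsilon=F_0/Z$ and $\Delta=\sum_{j<T}P_jd_j/Z$. The errors in (A.9) are summable, so $P_j=(\kappa\lambda)^{-2j}e^{O(h)}$ for $j<T$. It follows that

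$$\frac\Delta\epsilon=\frac{e^{O(h)}}{\beta}\sum_{j<T}\lambda^{-2j-1}.$$

Finally, $P_T$ has order $\kappa(\kappa\lambda)^{-2T}$, and so does $Z$, because $\kappa\lambda$ is bounded away from one. Since $F_0$ has order $\kappa h$, the quantity $\epsilon$ has order $h(\kappa\lambda)^{2T}$. It is continuous in $h\in(0,h_0]$, so it takes every value in $(0,c(\kappa\lambda)^{2T}]$ for some $c>0$. ■

**Step 7.** We apply Lemmas 3 and 4.

For (a), we have $\beta>1$. Fix $T$ and a small $\kappa$, and let $\epsilon\to0$. Then let $\kappa\to0$, so that $\lambda\to\beta$, and let $T\to\infty$. This gives

$$\liminf_{\epsilon\to0}B_\omega(\epsilon)/\epsilon\ge\sum_{j\ge0}\beta^{-2j-2}=\frac{\omega}{1-2\omega}.$$

For (b), take $\kappa_0=1/3$ and $\kappa=1/T$ with $T\ge3$. Then $\lambda=(T+1)/(T-1)$, and the sum in Lemma 4 has order $T$. Choose the largest $T$ with $\epsilon\le cT^{-2T}$. Then $T\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$, as required.

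For (c), let $\kappa=\kappa_0$ attain the maximum in (7) at $p=p(\omega)$. By (8) and (A.8), $\lambda=\kappa^{p-1}$. Choose the largest $T$ with $\epsilon\le c\kappa^{2pT}$. Then $\lambda^{-2T}\asymp\epsilon^{-(p-1)/p}$, and hence $\Delta\asymp\epsilon^{1/p}$.

**Step 8.** For (d), take one attribute, two items, and the Hamming loss. Put $a=e^{-2\omega}$. Let $P$ give mass $a\epsilon$ to $(0,0)$ and the remaining mass to $(1,0)$. Let $C$ be concentrated on $(1,1)$. Write $\pi_1$ for the mastery proportion, $\pi_0=1-\pi_1$, and $v=\pi_1^\omega/(\pi_0^\omega+\pi_1^\omega)$. Up to a constant,

$$\Phi_{P+tC}=(1+t)\log(\pi_0^\omega+\pi_1^\omega)+a\epsilon\log\{1-(1-a)v\}+t\log\{a+(1-a)v\}.$$

For $\omega\ge1$, the first term is nonpositive and vanishes at both vertices. For $t=0$, the remainder is strictly decreasing in $v$. For $t=\epsilon$, it is strictly concave with derivative zero at $v=1$. Thus the unique maximizer moves from $\pi_1=0$ to $\pi_1=1$, and $\Delta=1$. This completes the proof of Theorem 2. ■

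### Proofs of Corollaries 1 and 2

Fix a GBNPC example, and add its $\lfloor\epsilon I\rfloor$ records one at a time. By Proposition 1 and the triangle inequality, some single addition has total spillover at least $\Delta/\epsilon-o(1)$ as $I\to\infty$. Theorems 1 and 2 now give Corollary 1.

For Corollary 2, write $\pi=\pi(P)$ and $\tilde\pi=\pi(P+\epsilon C)$. By (A.1),

$$\tilde\pi-\pi=\sum_xP(x)\{r_x(\tilde\pi)-r_x(\pi)\}+\epsilon\Big\{\sum_xC(x)r_x(\tilde\pi)-\tilde\pi\Big\}.$$

Hence $\|\tilde\pi-\pi\|_{TV}\le\Delta+\epsilon$. In the designs of Lemma 4, summing (A.10) gives $\sum_l|(1+\epsilon)\tilde\pi_l-\pi_l|=2\Delta+\epsilon$. Hence $\|\tilde\pi-\pi\|_{TV}\ge\Delta$ in those designs, and Lemma 3 applies. ■

### Proof of Proposition 2

Take one item for each of two attributes and $2n$ items that require both. Let $u\in\{0,1\}^{2n}$ contain $n$ ones, and let $\bar u$ be its complement. Fix $0<\eta<\min(\epsilon,\xi/2,1/2)$. Let $P$ give mass $(1-\eta)/2$ to each of $(0,0,u)$ and $(0,0,\bar u)$, and mass $\eta$ to $(1,0,u)$. Let $C$ be concentrated on $(0,1,u)$.

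Write $Z(x)=\sum_lk_{xl}\pi_l^\omega\le4$, which now also depends on the weights $W$. As in Proposition 1, the posterior of $(\pi,W)$ concentrates on the maximizers of $\Phi_{P+tC}$ for $t\in\{0,\epsilon\}$.

With uniform $\pi$ and free centroid parts $u$ and $\bar u$, each of the four response vectors has $Z(x)\ge4^{-\omega}e^{-2\omega}$. Hence, at every maximizer, $Z(0,0,u)$ and $Z(0,0,\bar u)$ are bounded below independently of $n$. Patterns $00$ and $11$ have loss at least $n$ for both vectors. Thus, for large $n$, some pattern $l_u\in\{10,01\}$ has a free centroid part within bounded distance of $u$. Likewise, some $l_{\bar u}\in\{10,01\}$ has a free centroid part within bounded distance of $\bar u$. Because $\|u-\bar u\|^2=2n$, these patterns differ. The probabilities (2) of $l_u$ for $(0,0,u)$ and of $l_{\bar u}$ for $(0,0,\bar u)$ therefore tend to one as $n\to\infty$, uniformly over the maximizers.

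Exchange the proportions and weights of patterns $10$ and $01$. This preserves $Z(0,0,u)$ and $Z(0,0,\bar u)$, and it exchanges $Z(1,0,u)$ with $Z(0,1,u)$. Maximality therefore implies

$$(\eta-t)\{\log Z(1,0,u)-\log Z(0,1,u)\}\ge0 .$$

The expression in braces has the sign of $r_{x,10}-r_{x,01}$ at $x=(0,0,u)$. Consequently, for large $n$, every maximizer has $l_u=10$ when $t=0$ and $l_u=01$ when $t=\epsilon$. The two large groups exchange diagnoses, so $\liminf_IS(X,X')/I\ge(1-\eta)(1-o(1))$ as $n\to\infty$. This is at least $1-\xi$ for large $n$. ■
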